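# On the equalizer property and the Shiryaev–Roberts–Pollak limit of the minimax changepoint procedure at low false alarm rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pollak's 1985 candidate for his minimax changepoint problem rests on two ideas: the conditional detection delay should not depend on the changepoint, and the Shiryaev–Roberts statistic should run in its quasi-stationary regime. This candidate is known not to be minimax in general. We show that the exact minimax procedure nevertheless follows both ideas when the average run length $\gamma$ to false alarm is large enough. The observations are i.i.d. before and after the change, and the log-likelihood ratio has densities bounded by a multiple of $(1+|z|)^{-4}$. Under these assumptions the minimax procedure is an exact equalizer. As time passes it converges to Pollak's procedure, at a geometric rate that does not depend on $\gamma$. In the same regime, changing only the first $m$ steps of the Shiryaev–Roberts procedure brings it within $C\theta^m$ of the minimax delay, where $\theta<1$. The equalizer property does not hold for all $\gamma$. For a Gaussian mean shift $\beta$, no equalizer is minimax if $\gamma$ exceeds one absolute constant and $\beta^2\gamma$ is below another.

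## 1. Introduction and preliminaries

Independent observations $X_1,X_2,\dots$ arrive one at a time. They have density $f_\infty$ up to and including an unknown time $\nu\ge0$, and a different density $f_0$ afterwards. The two laws are known and mutually absolutely continuous. Write $\mathsf P_\nu,\mathsf E_\nu$ for probability and expectation, with $\nu=\infty$ meaning no change. A detection procedure is a stopping time $T\ge1$, which may use independent randomization.

Put $\mathrm{ADD}_\nu(T)=\mathsf E_\nu(T-\nu\mid T>\nu)$. For $\gamma>1$, the problem of Pollak (1985) concerns

$$
\mathcal J_{\rm P}(T)=\sup_\nu \mathrm{ADD}_\nu(T),\qquad \mathcal J^*(\gamma)=\inf\{\mathcal J_{\rm P}(T):\mathsf E_\infty T\ge\gamma\}.\tag{1}
$$

The supremum is over those $\nu$ with $\mathsf P_\infty(T>\nu)>0$, and $\mathsf E_\infty T$ is the average run length (ARL) to false alarm. A procedure is *minimax* if it attains the infimum. It is an *equalizer* if $\mathrm{ADD}_\nu(T)=\mathcal J_{\rm P}(T)$ for all these $\nu$.

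Let $\Lambda_n=f_0(X_n)/f_\infty(X_n)$, $Z_n=\log\Lambda_n$ and $\Lambda_{k,n}=\Lambda_{k+1}\cdots\Lambda_n$. For weights $w_n\ge0$ and thresholds $b_n>0$, define

$$
R_0=0,\qquad R_n=(R_{n-1}+w_{n-1})\Lambda_n,\qquad T(w,b)=\inf\{n\ge1:R_n\ge b_n\}.\tag{2}
$$

The choice $w_n\equiv1$, $b_n\equiv A$ is the Shiryaev–Roberts (SR) procedure [Shiryaev (1963); Roberts (1966)]. Changing $w_0$ to $1+r$ gives the SR-$r$ procedure.

The quasi-stationary distribution $\mathsf Q_A$ is the limiting $\mathsf P_\infty$-law of the SR statistic given that no alarm has occurred. Drawing $R_0$ from $\mathsf Q_A$ gives the Shiryaev–Roberts–Pollak (SRP) procedure $T_{\rm srp}(A)$. It is an equalizer and is geometrically distributed under $\mathsf P_\infty$.

Pollak (1985) proved that the SRP procedure is minimax to within $o(1)$ as $\gamma\to\infty$. Its exact optimality stayed undecided for a long time [see Yakir (1997) and Mei (2006)]. Polunchenko and Tartakovsky (2010) disproved it in an exponential model with $\gamma$ below about $2.22$, where an SR-$r$ procedure is minimax instead. Moustakides, Polunchenko and Tartakovsky (2011) conjectured that, for every $\gamma$, the optimum is an SR-$r$ procedure made into an equalizer by a time-varying threshold. Tartakovsky, Pollak and Polunchenko (2012) evaluated $\mathcal J^*(\gamma)$ up to $o(1)$.

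The closest recent work is Tajer (2026). He recast (1) as a linear program and proved that a minimax procedure exists. He also showed that truncated versions of the program lead to rules of the form (2), with Lagrange multipliers as weights. To our knowledge, it has remained unknown whether the exact optimum is in general an equalizer, and whether it settles into any stationary regime.

The example of Polunchenko and Tartakovsky suggests an answer. Their minimax procedure is an equalizer, and its statistic is exactly quasi-stationary after one observation. From then on it is an SRP procedure. We prove that this picture holds in general for large $\gamma$, with "after one observation" replaced by "geometrically fast" (Theorem 1). We also prove that no equalizer is minimax for weak Gaussian changes at moderate $\gamma$ (Theorem 2). This disproves the conjecture just mentioned.

Our standing assumption is that $Z_1$ has Lebesgue densities $p_0$ and $p_\infty$ under $\mathsf P_0$ and $\mathsf P_\infty$, and that

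$$
p_0(z)+p_\infty(z)\le C(1+|z|)^{-4}.\tag{3}
$$

This covers a shift in a Gaussian mean and any change in an exponential rate. Note that $p_0(z)=e^zp_\infty(z)$. Put

$$
I=\mathsf E_0Z_1>0,\qquad \rho=\mathsf E_\infty\Lambda_1^{1/2}=\mathsf E_0\Lambda_1^{-1/2}<1 .
$$

The letters $c,C$ denote positive constants that depend only on the model and may change from line to line.

We use two known facts, both valid under (3). The first is

$$
\mathcal J^*(\gamma)=I^{-1}\log\gamma+O(1)\qquad(\gamma\to\infty)\tag{4}
$$

[Tartakovsky, Pollak and Polunchenko (2012), Theorem 3.4]. For the second, let $t(a)=\mathsf E_0\inf\{n\ge1:Z_1+\dots+Z_n\ge a\}$. There is a constant $\varkappa$ such that

$$
a\le I\,t(a)\le a^++C,\qquad I\,t(a)-a\to\varkappa\quad(a\to\infty)\tag{5}
$$

[Lorden (1970); Siegmund (1985), Chapter VIII].

## 2. The main theorem and the Lagrangian problem

Extend the observations to all integer times, so that $\mathsf P_\nu$ is defined for $\nu\in\mathbb Z$. Let $\ell_k=d\mathsf P_k/d\mathsf P_0$. Then $\ell_k/\ell_n=\Lambda_{k,n}$ for $k\le n$, and $\mathsf E_\nu(\ell_k/\ell_\nu)^{1/2}=\rho^{|k-\nu|}$. In particular, $L=\sum_{k\in\mathbb Z}\ell_k$ is finite almost surely. For a bounded sequence $\omega\ge0$, extended by zero where it is undefined, set

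$$
G_\nu(\omega)=\mathsf E_\nu\log\sum_k\omega_k\ell_k/\ell_\nu .\tag{6}
$$

**Theorem 1.** *Assume (3). There are $\gamma_0,C<\infty$ and $\theta\in(0,1)$, depending only on $f_\infty$ and $f_0$, such that the following statements hold for $\gamma\ge\gamma_0$.*

*(i) The minimax procedure $T^*$ is almost surely unique and is an equalizer. It has the form (2), with weights $v_n\in[1/C,C]$ and thresholds $A_n$.*

*(ii) The common scale of the weights and thresholds can be chosen so that, for some $A=A(\gamma)$ and all $n$,*

$$
|v_n-1|\le C\theta^n,\qquad |A_n/A-1|\le C\gamma^{-1/2}\theta^n.\tag{7}
$$

*The $\mathsf P_\infty$-law of $R_n$ given $T^*>n$ converges weakly to $\mathsf Q_A$. Moreover,*

$$
\mathcal J_{\rm P}(T_{\rm srp}(A))=\mathcal J^*(\gamma),\qquad 
\Big|\mathsf P_\infty(T^*=n+1\mid T^*>n)-\frac1{\mathsf E_\infty T_{\rm srp}(A)}\Big|\le C\theta^n .
$$

*(iii) Let $T^{(m)}$ use the weights and thresholds of $T^*$ for the first $m$ observations, and weight $1$ and threshold $A$ afterwards. Its ARL $\gamma_m$ satisfies $|\log(\gamma_m/\gamma)|\le C\theta^m$, and*

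$$
0\le\mathcal J_{\rm P}(T^{(m)})-\mathcal J^*(\gamma_m)\le C\theta^m .
$$

*(iv) There is exactly one positive sequence $(\omega_n)_{n\ge0}$ with $\omega_n\to1$ for which $G_\nu(\omega)$ does not depend on $\nu\ge0$. As $\gamma\to\infty$, $\sup_n|v_n-\omega_n|\to0$.*

Thus the optimum consists of a start-up phase, whose effective length is bounded in $\gamma$, followed by Pollak's regime. The limiting SRP procedure is the one with the same *delay* as $T^*$. By (iii), modifying $O(\log\gamma)$ initial steps of the SR procedure reduces its excess delay to any prescribed power of $1/\gamma$. The equations in (iv) are the analogue, for the channel $\nu\mapsto\mathsf P_\nu$, of the equal-divergence conditions for a capacity-achieving input [Gallager (1968)].

In the language of growth theory, (ii) is a turnpike theorem [cf. Scheinkman (1976)], with the false alarm rate acting as a small discount rate. The proof occupies the rest of this section and Sections 3 and 4.

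### Multipliers

The compactness and finite-horizon duality below follow Tajer (2026). We include the short arguments in the form we need.

If $\mathcal J_{\rm P}(T)\le D$, then Markov's inequality and absolute continuity give
$$\mathsf P_\infty(T\le n+\lceil2D\rceil\mid T>n)\ge c(D)>0.$$
Such procedures therefore have uniformly geometric tails. The sequences of survival probabilities $\mathsf P(T>n\mid X_1,\dots,X_n)$ form a convex weak\* compact set. On this set $\mathsf P_\infty(T>\nu)$ is continuous and $\mathsf E_\nu(T-\nu)^+$ is lower semicontinuous. The tail bound allows the ARL to pass to limits, so a minimax procedure exists.

Write $d=\mathcal J^*(\gamma)$ and $\mathcal C=\{T:\mathcal J_{\rm P}(T)\le d\}$. We have $d>1$, because $\mathcal J_{\rm P}(T)=1$ forces $T=1$. A geometric time independent of the data shows that $d\le\gamma$.

Every $T\in\mathcal C$ has $\mathsf E_\infty T\le\gamma$. Otherwise, take the minimum of $T$ and an independent geometric time with small success probability $p$. Its ARL still exceeds $\gamma$, while by Jensen's inequality its delays are at most $[1-(1-p)^d]/p<d$. This contradicts the definition of $d$.

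Given $T>n$, the residual time $T-n$ is again a procedure in $\mathcal C$, with the first $n$ pre-change observations serving as randomization. Hence

$$
\mathsf E_\infty(T-n\mid T>n)\le\gamma\qquad(T\in\mathcal C).\tag{8}
$$

Let $D_\nu(T)=\mathsf E_\nu(T-\nu)^+-d\,\mathsf P_\infty(T>\nu)$. For bounded $T$, a change of measure gives

$$
H_w(T):=\mathsf E_\infty T-\sum_\nu w_\nu D_\nu(T)=\mathsf E_\infty\sum_{n<T}[1+(d-1)w_n-R_n].\tag{9}
$$

**Lemma 1.** *Let $\gamma>1$. For each $N$ there are weights $w^N\ge0$ and a procedure $T_N\in\mathcal C$ that maximizes $H_{w^N}$ over $T\le N$, with $w^N_\nu D_\nu(T_N)=0$ for all $\nu$. A subsequence of $w^N$ converges coordinatewise to a sequence $w$ with the following properties.*

*(a) $H_w(T)\le\gamma$ for all bounded $T$.*

*(b) Every minimax $T^*$ satisfies $w_\nu D_\nu(T^*)=0$ for all $\nu$, and $H_w(T^*\wedge N)\to\gamma$.*

*Proof.* Let $T_N$ maximize the ARL over $T\le N$ subject to $D_\nu(T)\le0$ for $\nu<N$. If $\tau$ is an independent geometric time with mean in $(1,d)$, then $D_\nu(\tau\wedge N)\le D_\nu(\tau)<0$ for $\nu<N$. So Slater's condition holds and the multipliers $w^N$ exist. Set $w_\nu^N=0$ for $\nu\ge N$.

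For $\nu<N$ we have $\gamma\ge H_{w^N}(T_N)\ge H_{w^N}(\tau\wedge N)\ge -w_\nu^ND_\nu(\tau)$. Thus each coordinate is bounded in $N$, and any subsequential limit satisfies (a). For a minimax $T^*$,

$$
\gamma\ge H_w(T^*\wedge N)\ge\mathsf E_\infty(T^*\wedge N)+\sum_{\nu<N}w_\nu|D_\nu(T^*)| .
$$

Letting $N\to\infty$ proves (b). ∎

For given weights, define

$$
U_n(x)=\sup_\tau\Big\{\mathsf E_\infty\tau-x\,\mathsf E_0\tau-\sum_jw_{n+j}D_j(\tau)\Big\},\qquad x\ge0.\tag{10}
$$

With horizon $N$ the supremum is over $\tau\le N-n$, and $U_N^+=0$. With infinite horizon it is over all bounded $\tau$. Backward induction in (9), followed by monotone convergence in the infinite case, gives

$$
U_n(x)=1+(d-1)w_n-x+\mathsf E_\infty U_{n+1}^+((x+w_n)\Lambda_1).\tag{11}
$$

Suppose these functions are finite. Each $U_n$ is convex, is at least $1-x$, and has slope at most $-1$. So it has a unique zero $b_n\in[1,U_n(0)]$. Telescoping (11) shows that, for bounded $T$ within the horizon,

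$$
U_0(0)-H_w(T)=\sum_{n\ge1}\mathsf E_\infty\big[U_n^+(R_n)1_{\{T=n\}}+U_n^-(R_n)1_{\{T>n\}}\big].\tag{12}
$$

The same identity holds from any starting time and state. Ties $R_n=b_n$ have probability zero, since $R_n$ either vanishes or has a density.

For any rule (2), let $\mu_n$ be the $\mathsf P_\infty$-law of $R_n$ given $T>n$, and write $\mu g=\int g\,d\mu$. Let $\delta_n(x)\ge1$ be the expected number of further observations up to the alarm, when $R_n=x$ and all further observations are post-change. Then $\mathrm{ADD}_n(T)=\mu_n\delta_n$. If all thresholds are at most $M$, then

$$
\delta_n(x)\le C+\frac1I\log^+\frac{M}{x+w_n},\qquad \mu_n\sqrt x\le C\sup_k\sqrt{w_k}.\tag{13}
$$

The first bound follows from $R_{n+j}\ge(x+w_n)\Lambda_{n,n+j}$ and (5). The second follows from $\mu_{n+1}\sqrt x\le\rho(\mu_n\sqrt x+\sqrt{w_n})$, which holds because conditioning on $R_{n+1}<b_{n+1}$ lowers the mean of $\sqrt{R_{n+1}}$.

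**Lemma 2.** *Let $w$ be as in Lemma 1, and let $\gamma$ be large. Then the infinite-horizon functions satisfy $U_n\le2\gamma$, every minimax procedure equals $T(w,b)$ almost surely, and*

$$
0\le w_n\le C,\qquad c\gamma\le b_n\le2\gamma,\qquad \sup_{n,m}|\log(b_n/b_m)|\le C\gamma^{-1/2}\log\gamma .\tag{14}
$$

*Proof.* First fix a horizon $N$ and use the weights $w^N$, dropping the superscript. By (12), $T_N=T(w,b)\wedge N$.

We claim that $\mathsf P_\infty(T_N>n)>0$ for $n<N$. Suppose $n$ is the first index for which this fails. Then $D_{n-1}(T_N)<0$, so $w_{n-1}=0$. On $\{T_N>n-1\}$ we have $U_n^+(R_n)=0$, and (11) gives $0<U_{n-1}(R_{n-1})=1-R_{n-1}$. But then $R_n=R_{n-1}\Lambda_n<1\le b_n$ with positive probability, a contradiction.

Let $M=\max_{n<N}U_n(0)$. If $w_n>0$, then $d=\mu_n\delta_n$. By (13) and (4), it follows that

$$
w_n\le CMe^{-Id}\le CM/\gamma .
$$

By (10), $-\delta_n(x)$ is a subgradient of $U_n$ at $x$. Therefore

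$$
U_n(0)-U_n(x)=\int_0^x\delta_n(y)\,dy\le C\sqrt{Mx}\qquad(0\le x\le M).\tag{15}
$$

Average (10), evaluated at its maximizer, over $x\sim\mu_n$. The terms containing the weights vanish, since $w_\nu D_\nu(T_N)=0$. So (8) gives $\mu_nU_n\le\gamma$. Together with (13) and (15), this yields $M\le\gamma+CM\gamma^{-1/2}$. Hence $M\le\gamma+C\sqrt\gamma$ and $w_n\le C$, uniformly in $N$.

Now pass to the limiting weights and the infinite horizon. Taking limits in (10) for each bounded $\tau$ gives $U_n(0)\le\gamma+C\sqrt\gamma$. The choice $\tau=T^*\wedge N$ gives $U_n(0)\ge\gamma$. Apply (12) to $T^*\wedge N$ and use Lemma 1. This shows that $T^*=T(w,b)$.

Inequality (15), with $M=2\gamma$, holds for the limiting weights at every finite horizon, and hence for the infinite horizon. At $x=b_n$ it gives $b_n\ge c\gamma$. By convexity it also gives
$$|U_n^+(x)-U_n^+(y)|\le C\sqrt{\gamma|x-y|}\qquad(x,y\ge0).$$
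So (11) reads $U_n(x)=-x+\mathsf E_\infty U_{n+1}^+(x\Lambda_1)+O(\sqrt\gamma)$. Iterating $j\ge1$ times,

$$
|U_n(x)-U_m(x)|\le Cj\sqrt\gamma+\mathsf E_\infty|U^+_{n+j}-U^+_{m+j}|(x\Lambda_{0,j})\le Cj\sqrt\gamma+C\rho^j\sqrt{\gamma x}.
$$

Take $j=\lceil\log\gamma/|\log\rho|\rceil$ and $x=b_m$. Since the slope of $U_n$ is at most $-1$, we obtain $|b_n-b_m|\le C\sqrt\gamma\log\gamma$. ∎

## 3. The equalizer property

By Lemma 1(b), it suffices to show that no weight vanishes. We do this by examining all local limits of the weights as $\gamma\to\infty$.

Call a scheme $(w,b)$ *regular* if it satisfies (14). We also allow $R_0$ to have a law $\mu_0$ on $[0,2\gamma]$ with $\mu_0\sqrt x\le C$. The argument for (13), followed by Markov's inequality, gives

$$
\mu_n\sqrt x\le C,\qquad h_n:=\mathsf P_\infty(T=n+1\mid T>n)\le C\gamma^{-1/2}.\tag{16}
$$

We need two further estimates. Run the recursion (2) after the change, from any state and with any nonnegative weights. The increments of $\log(R_k+w_k)$ are at least $Z_{k+1}$, and $\mathsf P_0(Z_1+\dots+Z_j\le1)\le e^{1/2}\rho^j$. So this process visits any unit interval at most $C$ times on average. Let $J_k$ be intervals of length at most $\eta$, all lying in one interval of length $4$. Conditioning on the preceding state and using (3), we get

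$$
\sum_k\mathsf P(\log R_k\in J_k)\le C\eta.\tag{17}
$$

The function $\delta_n$ depends on $x$ only through $s=x+w_n$, so it is defined for $x>-w_n$. Start two paths from $s$ and $se^\eta$, with $\eta\le1$ and the same observations. Their ratio stays in $[1,e^\eta]$. By (17), they stop at different times with probability at most $C\eta$. When they do, the lower path needs at most $C$ further steps on average, by (13). Thus, for a regular scheme,

$$
|\delta_n'(x)|\le C/(x+w_n).\tag{18}
$$

A *limiting sequence* consists of levels $\gamma_i\to\infty$, regular schemes at these levels, and times $n_i$ that are constant or tend to infinity, such that $w_{n_i+k}\to\omega_k$ for every $k\in\mathbb Z$. Here $w_n=0$ for $n<0$, and the dependence of the schemes on $i$ is suppressed. Any sequence of regular schemes and times with $\gamma_i\to\infty$ has a limiting subsequence.

Let $\mathcal N=\{\nu:n_i+\nu\ge0\text{ eventually}\}$. For $\nu\in\mathcal N$, put

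$$
V_\nu=\sum_{k\ge\nu}\omega_k\ell_k/\ell_\nu,\qquad u_\nu(x)=\mathsf E_\nu\log(x+V_\nu),
$$

and let $\pi_\nu$ be the $\mathsf P_\nu$-law of $\sum_{k<\nu}\omega_k\ell_k/\ell_\nu$. Then

$$
\mu_{n_i+\nu}\Rightarrow\pi_\nu,\qquad G_\nu(\omega)=\pi_\nu u_\nu.\tag{19}
$$

The equality follows from the independence of past and future. For the convergence, start $j$ steps earlier, or at time zero if $n_i$ is constant. By (16), an alarm during these steps has probability $O(j\gamma^{-1/2})$, and the contribution of the starting value has half-moment $O(\rho^j)$. Let $i\to\infty$ and then $j\to\infty$.

The next lemma adapts the delay expansions of Pollak (1987) and Tartakovsky, Pollak and Polunchenko (2012) to varying weights.

**Lemma 3.** *Along a limiting sequence, let $\nu\in\mathcal N$ and $x\ge0$ satisfy $x+V_\nu>0$. Then*

$$
\log b_1+\varkappa-I\delta_{n_i+\nu}(x)\to u_\nu(x).
$$

*Proof.* Write $n=n_i+\nu$. Start from $R_n=x$ and use the same post-change observations for all $i$. Then $R_{n+m}=Y_m\Lambda_{n,n+m}$, where
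$$Y_m=x+\sum_{0\le k<m}w_{n+k}/\Lambda_{n,n+k}\uparrow Y_\infty.$$
Let $\sigma$ be the number of steps to the alarm.

Fix $j$ with $x+\omega_\nu+\dots+\omega_{\nu+j-1}>0$. Put $b^*=\sup_kb_k$ and $\tau=\inf\{m>j:Y_j\Lambda_{n,n+m}\ge b^*\}$. Then $\sigma\le\tau$. The variables $\log R_{n+j}$ are bounded in $L^2$ for large $i$. Conditioning on the first $j$ steps and using (5), we find

$$
I\,\mathsf E\tau=\log b_1+\varkappa-\mathsf E\log Y_j+o(1).
$$

Chebyshev's inequality gives $\mathsf P(\sigma\le j)=O(\log^{-2}\gamma)$, and hence $\mathsf E[\tau;\sigma\le j]\to0$.

On $\{j<\sigma<\tau\}$, the random walk $\log(Y_j\Lambda_{n,n+m})$ at time $m=\sigma$ lies below $\log b^*$ by at most $\log(Y_\infty/Y_j)+o(1)$. Apply (5) to the remaining passage time and (17) to this walk. For $\eta\in(0,1)$ we obtain

$$
0\le\mathsf E(\tau-\sigma)\le I^{-1}\mathsf E\log(Y_\infty/Y_j)+C\,\mathsf P(Y_\infty>e^\eta Y_j)+C\eta+o(1).
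$$

As $i\to\infty$, dominated convergence lets us replace $w$ by $\omega$ in $\log Y_j$ and $\log Y_\infty$. Now let $j\to\infty$ and then $\eta\to0$. ∎

**Lemma 4.** *Along a limiting sequence of the minimax schemes of Lemma 2, $\omega_\nu>0$ for all $\nu\in\mathcal N$, and $G_\nu(\omega)$ is constant on $\mathcal N$. Consequently, for large $\gamma$, $\inf_nw_n\ge c$ and $T^*$ is an equalizer.*

*Proof.* By (4) and (14), we may assume that $\log b_1+\varkappa-Id$ has a finite limit $G^*$. Put $\psi_i=\log b_1+\varkappa-I\delta_{n_i+\nu}$. The delay constraint says that

$$
\mu_{n_i+\nu}\psi_i\ge\log b_1+\varkappa-Id,
$$

with equality if $w_{n_i+\nu}>0$.

The functions $\psi_i$ are increasing. By Lemma 3 and (18), they converge to $u_\nu$ locally uniformly on $(0,\infty)$ and are at most $O(1)+C\log^+x$. Replace $\psi_i(x)$ by $\psi_i(x+\epsilon)$, pass to the limit using (16) and (19), and let $\epsilon\downarrow0$. This gives $G_\nu(\omega)\ge G^*$ on $\mathcal N$.

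Jensen's inequality gives $G_\nu(\omega)\le2\log\sum_k\sqrt{\omega_k}\,\rho^{|k-\nu|}$. So $\omega$ must have positive entries arbitrarily far to the right, and $V_\nu>0$. Lemma 3 then applies at $x=0$ as well, and $\mu_{n_i+\nu}\psi_i\to G_\nu(\omega)$. We have shown that

$$
G_\nu(\omega)\ge G^*\ \text{ on }\mathcal N,\qquad G_\nu(\omega)=G^*\ \text{ if }\omega_\nu>0.\tag{20}
$$

Suppose $\omega$ has a first positive entry $\omega_l$, and $l-1\in\mathcal N$. Then (6) gives $G_{l-1}(\omega)=G_l(\omega)-I$, contradicting (20).

It remains to exclude a run of zeros between two positive entries. Let $\nu$ belong to such a run. Since $\omega_\nu=0$,

$$
\sum_k\omega_k\ell_k/\ell_{\nu+1}=Ye^{Z_\nu+Z_{\nu+1}}+V_{\nu+1},
$$

where $Y>0$ depends only on observations before time $\nu$. The pair $(Y,V_{\nu+1})$ is independent of $(X_\nu,X_{\nu+1})$. It has the same law under $\mathsf P_{\nu-1}$, $\mathsf P_\nu$ and $\mathsf P_{\nu+1}$. The function $\varphi(z)=\mathsf E\log(Ye^z+V_{\nu+1})$ is strictly convex.

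Because $p_0=e^zp_\infty$, we can couple $\zeta\sim p_\infty$ and $\hat\zeta\sim p_0$ so that $\hat\zeta\ge\zeta$, with strict inequality having positive probability. Take two independent copies of this pair. Then

$$
G_{\nu-1}-2G_\nu+G_{\nu+1}=\mathsf E\big[\varphi(\hat\zeta_1+\hat\zeta_2)-\varphi(\hat\zeta_1+\zeta_2)-\varphi(\zeta_1+\hat\zeta_2)+\varphi(\zeta_1+\zeta_2)\big]>0 .
$$

Thus $G$ is strictly convex across the run and equals $G^*$ at the two bounding positive entries. It is therefore below $G^*$ inside the run, contradicting (20).

Finally, if no uniform lower bound $c$ existed, some limiting sequence would have $\omega_0=0$. The equalizer property now follows from Lemma 1(b). ∎

## 4. Convergence to the SRP procedure

From now on, regular schemes are also required to have $w_n\ge c$. We compare the minimax scheme with its own shift by one step. The delays respond to the weights through a matrix that is asymptotically nondegenerate. Because of the equalizer property, the thresholds hardly respond at all. We begin with the limiting matrix.

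**Lemma 5.** *Let $\mathcal N$ be $\mathbb Z$ or $\{0,1,\dots\}$. Let $\omega,\tilde\omega$ be sequences on $\mathcal N$ that are bounded away from $0$ and $\infty$. Put*

$$
W_t=\sum_{k\in\mathcal N}(t\omega_k+(1-t)\tilde\omega_k)\ell_k,\qquad \Gamma_{\nu k}=\int_0^1\mathsf E_0\frac{\ell_\nu\ell_k}{W_t}\,dt .
$$

*There is $\theta_1<1$ such that the system $\sum_{k\in\mathcal N}\Gamma_{\nu k}\xi_k=0$, $\nu\in\mathcal N$, has no nonzero solution with $\xi_k=O(\theta_1^{-|k|})$. In particular, if $G_\nu(\omega)$ and $G_\nu(\tilde\omega)$ are both constant on $\mathcal N$, then $\omega$ and $\tilde\omega$ are proportional.*

*Proof.* Since $W_t\ge c\sqrt{\ell_\nu\ell_k}$, we have $0\le\Gamma_{\nu k}\le C\rho^{|\nu-k|}$.

To bound the quadratic form from below, fix a large $z$ and define

$$
t_k=\operatorname{sign}(Z_{k+1}-Z_k)\,1_{\{|Z_k|,|Z_{k+1}|\le z\}}\frac{\ell_{k-1}}{L-\ell_k}.
$$

The last factor is symmetric in $X_k,X_{k+1}$, so $t_k$ is antisymmetric. These two observations are exchangeable under $\mathsf P_\nu$ unless $\nu=k$. Hence $\mathsf E_\nu t_k=0$ for $\nu\ne k$, whereas

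$$
\mathsf E_kt_k=\tfrac12\mathsf E_{k+1}[(\Lambda_{k+1}-\Lambda_k)t_k]=c_1>0
$$

does not depend on $k$. Also $|t_k|\le C\ell_k/L$, so that $L(\sum y_kt_k)^2\le C\sum y_k^2\ell_k$. For finitely supported $y$, the Cauchy–Schwarz inequality gives

$$
c_1\|y\|_2^2=\mathsf E_0\Big[\sum_\nu y_\nu\ell_\nu\sum_ky_kt_k\Big]\le C\|y\|_2\Big(\mathsf E_0\frac{(\sum_ky_k\ell_k)^2}{L}\Big)^{1/2}.
$$

As $W_t\le CL$, it follows that $\sum\Gamma_{\nu k}y_\nu y_k\ge c\|y\|_2^2$. By continuity, this holds for all square-summable $y$.

We now use exponential weights, as in Combes and Thomas (1973). Let $\theta_1=e^{-\alpha/2}$ with $\alpha>0$ small, let $\xi$ solve the system, and put $y_k=e^{-\alpha|k|}\xi_k$. Then $y$ is square-summable and

$$
c\|y\|_2^2\le\sum_{\nu,k}\Gamma_{\nu k}y_\nu y_k\big(1-e^{\alpha(|k|-|\nu|)}\big)\le C\|y\|_2^2\sum_{j\in\mathbb Z}\rho^{|j|}(e^{\alpha|j|}-1).
$$

For small $\alpha$ this forces $y=0$.

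For the last assertion, rescale $\tilde\omega$ so that the two constants agree. Then $0=G_\nu(\omega)-G_\nu(\tilde\omega)=\sum_k\Gamma_{\nu k}(\omega_k-\tilde\omega_k)$ for all $\nu\in\mathcal N$, and so $\omega=\tilde\omega$. ∎

Next we show that a regular scheme forgets its past, uniformly in $\gamma$. For $g$ absolutely continuous on $[0,2\gamma]$, define

$$
[g]=\operatorname*{ess\,sup}_{0<x<2\gamma}\sqrt x\,|g'(x)|,\qquad K_ng(x)=\mathsf E_\infty[g(s\Lambda_1);\,s\Lambda_1<b_{n+1}],\quad s=x+w_n.
$$

Like $\delta_n$, the function $K_ng$ is defined for all $s>0$. It is a convolution in the variable $\log s$. With $b=b_{n+1}$, differentiation gives

$$
(K_ng)'(x)=\mathsf E_\infty[\Lambda_1g'(s\Lambda_1);\,s\Lambda_1<b]-\frac{g(b)}b\,p_0\Big(\log\frac bs\Big).\tag{21}
$$

We always use this version of the derivative. For $0<s\le3\gamma$ it satisfies

$$
|(K_ng)'(x)|\le\big(\rho[g]+C\gamma^{-1/2}|g(b)|\big)s^{-1/2}.\tag{22}
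$$

**Lemma 6.** *There is $\theta_0\in(\rho,1)$ such that the following holds for every regular scheme when $\gamma$ is large. If $\mu_ng=0$ and $g_k=K_k\cdots K_{n-1}g$ for $k\le n$, then*

$$
[g_k]\le C\theta_0^{2(n-k)}[g],\qquad |g_k(x)|\le C[g_k](1+\sqrt x)\quad(0\le x\le2\gamma).
$$

*Proof.* We have $\mu_kg_k=0$ and $|g_k(x)-g_k(y)|\le2[g_k]\,|\sqrt x-\sqrt y|$. Together with (16), these give the second bound.

Apply that bound to $g$ itself and propagate the half-moment. This gives $|g_k(x)|\le C[g](1+\rho^{n-k}\sqrt x)$. By (22),
$$[g_{k-1}]\le\rho[g_k]+C[g](\rho^{n-k}+\gamma^{-1/2}),$$
and hence $[g_{n-j}]\le C[g]\big((j+1)\rho^j+\gamma^{-1/2}\big)$. For a fixed large $j$ and all large $\gamma$, this is at most $[g]/2$. Iterate in blocks of length $j$. ∎

Now take two regular schemes at the same level $\gamma$, marking the second with a tilde. Put
$$\Delta_k=w_k-\tilde w_k,\qquad \eta_k=|\log(b_k/\tilde b_k)|\quad(k\ge1),$$
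and assume $\eta_k\le1$. Let $\eta_0=0$ if the initial laws agree, and $\eta_0=1$ otherwise. Set

$$
r_n=\sum_{k=0}^n\theta_0^{n-k}\eta_k+\sup_{k>n}\eta_k,\qquad e_n=r_n+\sum_{k=0}^n\theta_0^{n-k}|\Delta_k| .
$$

**Lemma 7.** *For large $\gamma$,*

$$
|\mu_ng-\tilde\mu_ng|\le C[g]e_n,\qquad|h_n-\tilde h_n|\le Ce_n,\tag{23}
$$

*and there are coefficients $a_{nk}$ with $|a_{nk}|\le C\theta_0^{|n-k|}$ such that*

$$
\mathrm{ADD}_n(T)-\mathrm{ADD}_n(\tilde T)=-\frac1I\sum_ka_{nk}\Delta_k+O(r_n).\tag{24}
$$

*Suppose further that, along a limiting sequence with $n_i\to\infty$, both weight sequences tend to the same constant $\bar\omega$. Then*

$$
a_{n_i+\nu,\,n_i+k}\to\bar\omega^{-1}\mathsf E_0[\ell_\nu\ell_k/L].\tag{25}
$$

*Proof. Step 1: before the change.* We may assume that $\tilde\mu_ng=0$. Put $g_k=\tilde K_k\cdots\tilde K_{n-1}g$ and $q_k=\mathsf P_\infty(T>k)$. By (16), $q_k/q_n\le\theta_0^{-(n-k)}$ for $k\le n$ and large $\gamma$. Telescoping gives

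$$
q_n\mu_ng=\mu_0g_0+\sum_{k<n}q_k\,\mu_k(K_kg_{k+1}-g_k).
$$

The quantities $K_kg_{k+1}(x)$ and $g_k(x+\Delta_k)$ differ only through the thresholds. Since $p_\infty(z)\le Ce^{-z}$, the probability that $s\Lambda_1$ falls between the thresholds is at most $C\eta_{k+1}s/\gamma$. There $|g_{k+1}|\le C[g_{k+1}]\sqrt\gamma$. So the difference is at most $C[g_{k+1}]\eta_{k+1}\sqrt s$.

Also $|\mu_0g_0|\le C[g_0]\eta_0$. Lemma 6 and (16) now give

$$
\mu_ng=\sum_{k<n}\Delta_k\frac{q_k}{q_n}\int_0^1\mu_k\,g_k'(\cdot+t\Delta_k)\,dt+O([g]r_n).\tag{26}
$$

By (22) and the lower bound on the weights, the derivative in (26) is at most $C[g_{k+1}]$ in absolute value. So the coefficient of $\Delta_k$ is $O([g]\theta_0^{n-k})$. This proves the first bound in (23).

The second bound follows from $h_n=1-\mu_nK_n1$, since $[\tilde K_n1]\le C$ and $|K_n1-\tilde K_n1|\le C(|\Delta_n|+\eta_{n+1})$.

*Step 2: after the change.* Let $K_k^0$ be the analogue of $K_k$ under $\mathsf P_0$, so that $\delta_k=1+K_k^0\delta_{k+1}$. Then

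$$
\delta_k-\tilde\delta_k=K_k^0(\delta_{k+1}-\tilde\delta_{k+1})+\tilde\delta_k(\cdot+\Delta_k)-\tilde\delta_k+\chi_k .
$$

By (13), $|\chi_k(x)|$ is at most $C$ times the $\mathsf P_0$-probability that $s\Lambda_1$ falls between $b_{k+1}$ and $\tilde b_{k+1}$.

Iterate this identity from $k=n$. The remainder vanishes, because the delay functions are bounded and the procedure stops almost surely. By (17), the terms $\chi_k$ contribute $O(\sup_{k>n}\eta_k)$ in total. Thus

$$
\mu_n(\delta_n-\tilde\delta_n)=\sum_{k\ge n}\Delta_k\int_0^1\mathsf E_n\big[\tilde\delta_k'(R_k+t\Delta_k)1_{\{T>k\}}\,\big|\,T>n\big]dt+O(r_n).\tag{27}
$$

By (18), the derivative here is at most $C/(R_k+c)\le C\Lambda_{n,k}^{-1/2}$ in absolute value. So the coefficient of $\Delta_k$ is $O(\rho^{k-n})$.

Take $g=\tilde\delta_n-\tilde\mu_n\tilde\delta_n$ in (26); by (18), $[g]\le C$. Adding (26) and (27) proves (24) and defines $a_{nk}$.

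*Step 3: the limit.* Index time relative to $n_i$. The limiting weights are constant, so $u_k=u$ does not depend on $k$. As in (21), with $s=x+\tilde w_k$ and $b=\tilde b_{k+1}$,

$$
s\tilde\delta_k'(x)=\int_{-\infty}^{\log b}e^y\tilde\delta_{k+1}'(e^y)\,p_0(y-\log s)\,dy-\tilde\delta_{k+1}(b)\,p_0(\log(b/s)).
$$

The functions $e^y\tilde\delta_{k+1}'(e^y)$ are uniformly bounded by (18). By Lemma 3 they converge weak\* to $-e^yu'(e^y)/I$. For $s$ in a compact subset of $(0,\infty)$, the translates $p_0(\cdot-\log s)$ form a compact subset of $L^1$, and the boundary term tends to zero uniformly.

Since $u(x)=\mathsf E_0u((x+\bar\omega)\Lambda_1)-I$, we conclude that $-I\tilde\delta_k'\to u'$ locally uniformly in $s$. Here $u'(x)=\mathsf E_k(x+V_k)^{-1}$.

In the limiting system, $R_k+V_k=\bar\omega L/\ell_k$. For $k\ge\nu$, (19) and (27) show that the limit in (25) is
$$\mathsf E_\nu(R_k+V_k)^{-1}=\bar\omega^{-1}\mathsf E_\nu[\ell_k/L].$$

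For $k<\nu$, apply (21) $\nu-k$ times. The boundary terms are $O(\gamma^{-1/2})$, and (22) justifies dominated convergence. Hence $-Ig_k'(x)\to\mathsf E_\infty[\Lambda_{k,\nu}u'(R_\nu)\mid R_k=x]$ locally uniformly. By (19) and (26), the limit in (25) is
$$\mathsf E_\nu[\Lambda_{k,\nu}/(R_\nu+V_\nu)]=\bar\omega^{-1}\mathsf E_\nu[\ell_k/L].$$
In both cases this equals the right side of (25). ∎

*Proof of Theorem 1.* Part (i) follows from Lemmas 2 and 4.

*Part (ii).* Compare the minimax scheme with its shift, given by $\tilde w_k=w_{k+1}$, $\tilde b_k=b_{k+1}$ and $\tilde\mu_0=\mu_1$. Both are equalizers with delay $d$. So (24) becomes

$$
\sum_ka_{nk}\Delta_k=O(r_n),\qquad\Delta_k=w_k-w_{k+1}.\tag{28}
$$

We first control the thresholds. Let $\tau$ be the remaining run length of the minimax scheme started from $R_n=x\le2\gamma$. All delay functions are $O(\log\gamma)$, so $\tau$ has geometric tails. Applying (12) to its truncations shows that $\tau$ attains the value $U_n(x)$ in (10). Using the same truncations as competitors for $U_{n+1}(x)$, we get

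$$
U_n(x)-U_{n+1}(x)\le-\sum_{k\ge n}\Delta_kD_{k-n}(\tau)=-\sum_{k\ge n}\Delta_k\,K_n\cdots K_{k-1}(\delta_k-d)(x).
$$

The equalizer property says that $\mu_k(\delta_k-d)=0$. So Lemma 6 bounds the right side by $C\sqrt\gamma\sup_{k\ge n}|\Delta_k|$. Starting $\tau$ at time $n+1$ instead gives the same bound for $U_{n+1}(x)-U_n(x)$. Since the slopes are at most $-1$,

$$
\eta_n\le C\gamma^{-1/2}\sup_{k\ge n}|\Delta_k|\qquad(n\ge1).\tag{29}
$$

Let $\theta_1$ be given by Lemma 5 for $\omega=\tilde\omega\equiv1$ on $\mathbb Z$. Fix $\theta\in(\max(\theta_0,\theta_1),1)$ and define

$$
\epsilon_n=\theta^n+\sup_{k\ge0}\theta^{(n-k)^+}|\Delta_k| .
$$

These numbers are finite and satisfy $\theta^{(n-k)^+}\epsilon_k\le\epsilon_n$. By (29), $r_n\le\theta_0^n+C\gamma^{-1/2}\epsilon_n$.

We claim that there are $n_0,\gamma_0$ such that

$$
|\Delta_n|\le\epsilon_n/2\qquad(n\ge n_0,\ \gamma\ge\gamma_0).\tag{30}
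$$

If not, (30) fails at $n=n_i$ along some limiting sequence with $n_i\to\infty$. By Lemmas 4 and 5, the limit $\omega$ is proportional to the constant sequence $1$. So (25) applies.

Along a further subsequence, $\Delta_{n_i+k}/\epsilon_{n_i}\to\xi_k$, where $|\xi_k|\le\theta^{-|k|}$ and $|\xi_0|\ge1/2$. For fixed $\nu$ we have $r_{n_i+\nu}/\epsilon_{n_i}\to0$. Divide (28) at $n=n_i+\nu$ by $\epsilon_{n_i}$. Dominated convergence gives

$$
\sum_k\mathsf E_0[\ell_\nu\ell_k/L]\,\xi_k=0\qquad(\nu\in\mathbb Z).
$$

This contradicts Lemma 5, and (30) is proved.

The weights are bounded, so (30) implies $|\Delta_k|\le\epsilon_k/2+C\theta^k$ for all $k$. Substituting this in the definition of $\epsilon_n$ gives $\epsilon_n\le\epsilon_n/2+C\theta^n$. Therefore

$$
|\Delta_n|\le C\theta^n\quad(n\ge0),\qquad\eta_n\le C\gamma^{-1/2}\theta^n\quad(n\ge1).
$$

It follows that $w_n\to\bar w\in[c,C]$ and $b_n\to\bar b$. Setting $v_n=w_n/\bar w$, $A_n=b_n/\bar w$ and $A=\bar b/\bar w$ proves (7).

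By (23), $|\mu_ng-\mu_{n+1}g|\le C[g]\theta^n$. So $\mu_n$ converges weakly on $[0,2\gamma]$ to a law $\mu_\infty$. Apply (23) again, now with the constant scheme $(\bar w,\bar b)$ started at zero as the second scheme. Its conditional laws have the same limit. Hence $\mu_\infty$ is $\mathsf Q_A$ scaled by $\bar w$.

Finally, take as the second scheme $(\bar w,\bar b)$ started from $\mu_\infty$, which is $T_{\rm srp}(A)$. Then (23) gives the stated bound on the false alarm probabilities. Also (24) gives $|d-\mathcal J_{\rm P}(T_{\rm srp}(A))|\le C\theta^n$ for every $n$, so the two delays are equal.

*Part (iii).* Apply Lemma 7 to $T^*$ and $T^{(m)}$. Here $\eta_0=0$, and $\Delta_k,\eta_k$ vanish for $k<m$ and are $O(\theta^k)$ afterwards. So $\mathcal J_{\rm P}(T^{(m)})\le d+C\theta^m$.

The probabilities $h_n$ and $\tilde h_n$ agree for $n<m$ and differ by $O(\theta^n)$ afterwards. Hence all survival probabilities agree to within a factor $\exp(C\theta^m)$, and so do the ARLs.

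Suppose that $\mathsf E_\infty T\ge\gamma_m$ and $\mathcal J_{\rm P}(T)=d-a$ with $a>0$. By Lemma 1(a) and $w_n\ge c$,

$$
\gamma\ge H_w(T\wedge N)\ge(1+ca)\,\mathsf E_\infty(T\wedge N).
$$

Letting $N\to\infty$ gives $a\le C\theta^m$. Thus $\mathcal J^*(\gamma_m)\ge d-C\theta^m$, which proves (iii).

*Part (iv).* Take $n_i\equiv0$. By Lemma 4 and (7), every subsequential limit of $(v_n)$ as $\gamma\to\infty$ is positive, tends to $1$, and makes $G_\nu$ constant on $\nu\ge0$. By Lemma 5 there is only one such sequence. The convergence is uniform in $n$ by (7). ∎

## 5. An example

Let $f_\infty$ be the $N(0,1)$ density and $f_0$ the $N(\beta,1)$ density, with $\beta>0$. Condition (3) holds, so the minimax procedure is an equalizer for $\gamma\ge\gamma_0(\beta)$. For small $\beta$ there is also a long range of $\gamma$ on which it is not. In this section all constants are absolute.

**Theorem 2.** *There are absolute constants $\gamma_1<\infty$ and $\epsilon,a>0$ with the following property. If $\gamma\ge\gamma_1$ and $\beta^2\gamma\le\epsilon$, then for every minimax procedure $T^*$ there is an $m$ such that $\mathsf P_\infty(T^*>m)>0$ and*

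$$
\mathrm{ADD}_m(T^*)\le(1-a)\mathcal J_{\rm P}(T^*).
$$

*In particular, no equalizer, randomized or not, is minimax in this range.*

*Proof.* We show that $T^*$ rarely stops early. It then has too little of its run length left for the delay to stay at the level $d$.

*Step 1: delay and ARL are close.* By (8) and Markov's inequality, every $T\in\mathcal C$ satisfies $\mathsf P_\infty(T>n)\le2e^{-n/(5\gamma)}$. If $\epsilon\le1/10$, the Cauchy–Schwarz inequality gives

$$
|\mathsf E_\infty T-\mathsf E_0T|\le\sum_n\big(e^{n\beta^2}-1\big)^{1/2}\mathsf P_\infty(T>n)^{1/2}\le C\beta\gamma^{3/2}\qquad(T\in\mathcal C).\tag{31}
$$

Applied to $T^*$, this yields $0\le\gamma-d\le C\beta\gamma^{3/2}$. In particular, $d\ge\gamma/2$ for small $\epsilon$.

Let $S_n=X_1+\dots+X_n$, $k=\lfloor\alpha\gamma\rfloor$ and $m=\lfloor\alpha'\gamma\rfloor$, where $0<\alpha'\le\alpha\le1/4$ will be chosen below. We take $\gamma_1=2/\alpha'$.

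*Step 2: a level below which $T^*$ does not stop.* Define a procedure $\tau$ as follows. Take $k$ observations, stop if $S_k\ge0$, and otherwise start a fresh copy of $T^*$.

For $\nu<k$ the delay of $\tau$ is at most $k+d/2\le d$. For $\nu\ge k$ it is a delay of $T^*$. So $\tau\in\mathcal C$. Also $\mathsf E_\infty\tau=k+\gamma/2$. Since $\beta\sqrt k\le1$, we have $\mathsf E_0\tau\le k+d(1/2-\beta\sqrt k/4)$. Hence $\lambda=\mathsf E_\infty\tau/\mathsf E_0\tau$ satisfies

$$
\log\lambda\ge\log\frac{\gamma+2k}{d+2k}+\frac{\beta\sqrt k}4 .\tag{32}
$$

Form $R_n$ with the weights $w$ of Lemma 1. We claim that $R_{T^*}\ge\lambda$ almost surely. On the event $E=\{T^*=n,\,R_n<\lambda\}$, continue with a fresh copy of $\tau$ instead of stopping, and call the resulting procedure $T'$. Truncations of $\tau$ lie in $\mathcal C$. So (9) and Lemma 1 give

$$
\gamma\ge\liminf_NH_w(T'\wedge N)\ge\gamma+\mathsf E_0\tau\cdot\mathsf E_\infty[\lambda-R_n;E].
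$$

Thus $\mathsf P_\infty(E)=0$ for each $n$, as claimed.

*Step 3: early alarms are rare.* Lemma 1(a), applied to the constant time $m$, gives
$$W:=\sum_{j<m}w_j\le\frac{\gamma-m}{d-m}.$$
Moreover,

$$
\log\frac{\gamma-m}{d-m}-\log\frac{\gamma+2k}{d+2k}=\int_{-m}^{2k}\frac{(\gamma-d)\,dt}{(\gamma+t)(d+t)}\le C\sqrt\alpha\,\beta\sqrt k .
$$

Choose $\alpha$ so that the right side is at most $\beta\sqrt k/8$. By (32), $W\le\lambda e^{-\beta\sqrt k/8}$.

For $n\le m$ we have $R_n\le W\exp(2\beta\max_{j\le m}|S_j|)$. By Step 2 and the Gaussian maximal inequality,

$$
\mathsf P_\infty(T^*\le m)\le\mathsf P_\infty\Big(\max_{j\le m}|S_j|\ge\frac{\sqrt k}{16}\Big)\le2e^{-k/(512m)}\le2e^{-\alpha/(1024\alpha')}.
$$

Choose $\alpha'$ so small that the last expression is at most $\alpha'/8$. It is then at most $m/(4\gamma)$.

*Step 4: the delay at time $m$.* Since $\mathsf E_\infty T^*=\gamma$,

$$
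\mathsf E_\infty(T^*-m\mid T^*>m)\le\frac{\gamma}{1-m/(4\gamma)}-m\le\gamma-\frac{2m}3 .
$$

Apply (31) to the residual procedure after time $m$, and use the bound on $\gamma-d$. For small enough $\epsilon$,

$$
\mathrm{ADD}_m(T^*)\le d-\frac{2m}3+C\sqrt\epsilon\,\gamma\le d-\frac{\alpha'\gamma}6 .
$$

As $d\le\gamma$, the theorem follows with $a=\alpha'/6$. ∎

**Remark.** Theorem 2 shows that in the Gaussian model $\gamma_0(\beta)$ must be at least of order $\beta^{-2}$ as $\beta\to0$. The constants of Theorem 1 come from compactness arguments and are not explicit. We do not know whether convergence to the SRP procedure persists for every $\gamma>1$.

## References

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* **34** 251–270.

Gallager, R. G. (1968). *Information Theory and Reliable Communication.* Wiley, New York.

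Lorden, G. (1970). On excess over the boundary. *Ann. Math. Statist.* **41** 520–527.

Mei, Y. (2006). Comments on "A note on optimal detection of a change in distribution," by Benjamin Yakir. *Ann. Statist.* **34** 1570–1576.

Moustakides, G. V., Polunchenko, A. S. and Tartakovsky, A. G. (2011). A numerical approach to performance analysis of quickest change-point detection procedures. *Statist. Sinica* **21** 571–596.

Pollak, M. (1985). Optimal detection of a change in distribution. *Ann. Statist.* **13** 206–227.

Pollak, M. (1987). Average run lengths of an optimal method of detecting a change in distribution. *Ann. Statist.* **15** 749–779.

Polunchenko, A. S. and Tartakovsky, A. G. (2010). On optimality of the Shiryaev–Roberts procedure for detecting a change in distribution. *Ann. Statist.* **38** 3445–3457.

Roberts, S. W. (1966). A comparison of some control chart procedures. *Technometrics* **8** 411–430.

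Scheinkman, J. A. (1976). On optimal steady states of $n$-sector growth models when utility is discounted. *J. Econom. Theory* **12** 11–30.

Shiryaev, A. N. (1963). On optimum methods in quickest detection problems. *Theory Probab. Appl.* **8** 22–46.

Siegmund, D. (1985). *Sequential Analysis: Tests and Confidence Intervals.* Springer, New York.

Tajer, A. (2026). Pollak's minimax quickest change detection: Non-asymptotic optimality. arXiv:2608.29491.

Tartakovsky, A. G., Pollak, M. and Polunchenko, A. S. (2012). Third-order asymptotic optimality of the generalized Shiryaev–Roberts changepoint detection procedures. *Theory Probab. Appl.* **56** 457–484. Theorem numbering as in arXiv:1005.1129.

Yakir, B. (1997). A note on optimal detection of a change in distribution. *Ann. Statist.* **25** 2117–2126.
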